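# A short proof of Nesterov's smoothing theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the $O(1/N)$ bound on the duality gap in Nesterov's smoothing technique. It treats the original scheme, with its original constants, in arbitrary norms and with possibly non-differentiable prox-functions. The argument works with the regularized saddle function instead of its maximum. It consists of one integral, one five-line induction and Jensen's inequality. It does not need Lipschitz continuity of the gradient of the smoothed objective, Danskin's theorem, conjugate functions or Bregman distances.

**Keywords:** Non-smooth optimization, smoothing technique, fast gradient methods, saddle point problems, duality gap.

## 1 Introduction

**Motivation.** The main result of Nesterov's paper [11], its Theorem 3, concerns convex functions given as an explicit maximum. It shows that a gradient scheme finds a primal-dual pair with gap at most $\epsilon$ in

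$$O\left(\frac1\epsilon\right) \tag{1.1}$$

iterations, whereas black-box subgradient methods need $O(1/\epsilon^2)$.

The proof in [11] has three stages. First, the smoothed objective is shown to have a Lipschitz continuous gradient. Second, a fast gradient scheme is analyzed for all such functions. Third, the linearizations collected by the scheme are converted into a dual solution. Later treatments keep the separation between smoothing and acceleration [1, 2, 7, 8].

The second stage has been reworked many times, through Bregman distances [12], Fenchel duality [6, 9], regret bounds [13] and primal-dual averaging [3]. The closest work to ours, and the shortest route to a gap bound that we know, is Tseng's [12]. All these analyses take smoothness of the objective as a hypothesis, so the first stage must still be supplied.

In this paper we do without a separate first stage. We keep the maximization variable free until the end, and estimate only the saddle function, whose gradient is given by an explicit formula. The integral normally used to prove the descent lemma then gives the required upper bound directly. The dual solution comes from concavity of the same function.

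The individual devices are known. The aggregated model and the auxiliary point $w$ in Lemma 2 come from [11]. Short inductions of this type, and dual recovery from tangent planes of a saddle function, appear in [12]. Devolder, Glineur and Nesterov [5] showed that a two-sided quadratic estimate is all that a fast scheme needs. The completion of the square in Lemma 1 underlies the classical duality between strong convexity and smoothness [14]. Estimates with a free pair $(x,u)$ are standard for the methods of [4, 10], which attain (1.1) by different algorithms. Our contribution is to arrange these devices so that the intermediate theory becomes unnecessary. No result of the cited papers is used in the proofs.

**Contents.** Section 2 describes the problem and compares the saddle function with its tangent planes. Section 3 states the scheme and proves its invariant. Section 4 deduces the theorem. Section 5, which is not needed for the proof, compares the argument with earlier ones and discusses its scope and one constant.

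**Notation.** The spaces $E_1$ and $E_2$ are real and finite-dimensional. Each has an arbitrary norm, written $\|\cdot\|$, with dual norm $\|\cdot\|_*$. For a linear operator $A:E_1\to E_2^*$ put

$$\|A\|=\max\{\langle Ax,u\rangle:\ \|x\|\le1,\ \|u\|\le1\}.$$

Its adjoint satisfies $\|A^*u\|_*\le\|A\|\,\|u\|$.

A function $h$ is *$c$-strongly convex* on a convex set $Q$ if

$$h((1-t)z+tx)\le(1-t)h(z)+th(x)-\tfrac c2\,t(1-t)\|x-z\|^2$$

for all $x,z\in Q$ and $t\in[0,1]$. Adding a convex function preserves this property. If $z$ minimizes $h$ on $Q$, the left-hand side is at least $h(z)$. Subtracting $h(z)$, dividing by $t$ and letting $t\downarrow0$ gives

$$h(x)\ge h(z)+\tfrac c2\|x-z\|^2,\qquad x\in Q. \tag{1.2}$$

## 2 Tangent planes of the saddle function

Let $Q_1\subset E_1$ and $Q_2\subset E_2$ be non-empty compact convex sets, and let

$$\Phi(x,u)=\hat f(x)+\langle Ax,u\rangle-\hat\phi(u).$$

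Here $\hat\phi$ is continuous and convex on $Q_2$. The function $\hat f$ is convex and differentiable on $Q_1$, and its gradient is Lipschitz continuous with constant $M\ge0$. The primal and adjoint problems are to minimize $f$ on $Q_1$ and to maximize $\phi$ on $Q_2$, where

$$f(x)=\max_{u\in Q_2}\Phi(x,u),\qquad \phi(u)=\min_{x\in Q_1}\Phi(x,u). \tag{2.1}$$

For $j=1,2$, fix a *prox-function* $d_j$. This is a continuous $\sigma_j$-strongly convex function on $Q_j$, with $\sigma_j>0$, whose minimum is $0$ and whose values do not exceed $D_j$. Given $\mu>0$, put

$$K(x,u)=\Phi(x,u)-\mu d_2(u),\qquad L=M+\frac{\|A\|^2}{\mu\sigma_2}. \tag{2.2}$$

The function $K$ is convex in $x$. Its gradient in $x$ is $\nabla K(x,u)=\nabla\hat f(x)+A^*u$, so

$$\|\nabla K(y,u)-\nabla K(x,v)\|_*\le M\|y-x\|+\|A\|\,\|u-v\|. \tag{2.3}$$

The function $-K(x,\cdot)$ is $\mu\sigma_2$-strongly convex. Hence $K(x,\cdot)$ has a unique maximizer $u(x)$ on $Q_2$. Let

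$$\ell_x(y)=K(x,u(x))+\langle\nabla K(x,u(x)),\,y-x\rangle$$

be the tangent plane of $K(\cdot,u(x))$ at $x$. By convexity,

$$\ell_x(y)\le K(y,u(x)),\qquad x,y\in Q_1. \tag{2.4}$$

In the opposite direction, a single estimate serves for all $u$.

**Lemma 1** *For all $x,y\in Q_1$ and $u\in Q_2$,*

$$K(y,u)\le\ell_x(y)+\tfrac L2\|y-x\|^2. \tag{2.5}$$

**Proof:**
Put $v=u(x)$, $r=\|y-x\|$ and $s=\|u-v\|$. Applying (1.2) to $-K(x,\cdot)$, and (2.3) under the integral, we get

$$
\begin{aligned}
K(y,u)-\ell_x(y)&=K(x,u)-K(x,v)+\int_0^1\langle\nabla K(x+t(y-x),u)-\nabla K(x,v),\,y-x\rangle\,dt\\
&\le-\tfrac12\mu\sigma_2s^2+\tfrac12Mr^2+\|A\|rs .
\end{aligned}
$$

The maximum of the last expression over $s\in\mathbb R$ is $\frac12Lr^2$. $\square$

## 3 The scheme and its invariant

Define

$$\alpha_k=\frac{k+1}2,\qquad S_k=\sum_{i=0}^k\alpha_i=\frac{(k+1)(k+2)}4,\qquad S_{-1}=0.$$

Let $\Psi_{-1}=\frac L{\sigma_1}d_1$, and let $x_0=y_{-1}=z_{-1}$ be the minimizer of $d_1$ on $Q_1$. The scheme is as follows.

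$$
\begin{array}{l}
\textbf{For } k\ge0 \textbf{ do}\\[2pt]
\quad 1.\ \ u_k=u(x_k),\quad \ell_k=\ell_{x_k},\quad \Psi_k=\Psi_{k-1}+\alpha_k\ell_k.\\[2pt]
\quad 2.\ \ y_k=\text{any minimizer of }\ \ell_k(y)+\frac L2\|y-x_k\|^2\ \text{ on } Q_1.\\[2pt]
\quad 3.\ \ z_k=\text{the minimizer of }\Psi_k\text{ on } Q_1.\\[2pt]
\quad 4.\ \ x_{k+1}=\frac2{k+3}z_k+\frac{k+1}{k+3}y_k.
\end{array}
\tag{3.1}
$$

This is exactly method (3.11) of [11] applied to the smoothed objective $\hat f+f_\mu$, where

$$f_\mu(x)=\max_{u\in Q_2}\{\langle Ax,u\rangle-\hat\phi(u)-\mu d_2(u)\}.$$

To see this, note that (2.4) and (2.5) do not use boundedness of $Q_1$. For $\hat f=0$ and $Q_1=E_1$ they give $f_\mu(y)=f_\mu(x)+\langle A^*u(x),y-x\rangle+O(\|y-x\|^2)$. Thus $\nabla f_\mu(x)=A^*u(x)$, and $\ell_k$ is the linearization of $\hat f+f_\mu$ at $x_k$. The function $f_\mu$ plays no further role in the proof.

**Lemma 2** *For all $k\ge-1$, $x\in Q_1$ and $u\in Q_2$,*

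$$S_kK(y_k,u)\le\Psi_k(x). \tag{3.2}$$

**Proof:**
For $k=-1$ this says that $d_1\ge0$. Let $k\ge0$. Inequality (2.4) and the induction hypothesis at the pair $(z_{k-1},u_k)$ give

$$S_{k-1}\ell_k(y_{k-1})\le S_{k-1}K(y_{k-1},u_k)\le\Psi_{k-1}(z_{k-1}). \tag{3.3}$$

Put $\tau=\alpha_k/S_k=\frac2{k+2}$, so that $S_k\tau^2\le1$ and $x_k=\tau z_{k-1}+(1-\tau)y_{k-1}$. The point $w=\tau x+(1-\tau)y_{k-1}$ lies in $Q_1$, and $w-x_k=\tau(x-z_{k-1})$. Therefore

$$
\begin{aligned}
S_kK(y_k,u)&\le S_k\left[\ell_k(y_k)+\tfrac L2\|y_k-x_k\|^2\right]&&\text{by Lemma 1}\\
&\le S_k\left[\ell_k(w)+\tfrac L2\|w-x_k\|^2\right]&&\text{by Step 2}\\
&\le\alpha_k\ell_k(x)+S_{k-1}\ell_k(y_{k-1})+\tfrac L2\|x-z_{k-1}\|^2&&\text{as $\ell_k$ is affine and $S_k\tau^2\le1$}\\
&\le\alpha_k\ell_k(x)+\Psi_{k-1}(z_{k-1})+\tfrac L2\|x-z_{k-1}\|^2&&\text{by (3.3)}\\
&\le\alpha_k\ell_k(x)+\Psi_{k-1}(x)=\Psi_k(x)&&\text{by (1.2).}
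\end{aligned}
$$

The last line uses that $\Psi_{k-1}$ is $L$-strongly convex with minimizer $z_{k-1}$. $\square$

## 4 Efficiency estimate

We can now prove Theorem 3 of [11]. As there, the formula for $\mu$ presupposes that $\|A\|$, $D_1$ and $D_2$ are positive.

**Theorem 1** *Fix $N\ge0$ and run the scheme (3.1) with*

$$\mu=\frac{2\|A\|}{N+1}\sqrt{\frac{D_1}{\sigma_1\sigma_2D_2}}.$$

*Then the points*

$$\hat x=y_N\in Q_1,\qquad\hat u=\sum_{i=0}^N\frac{2(i+1)}{(N+1)(N+2)}\,u(x_i)\in Q_2 \tag{4.1}$$

*satisfy*

$$0\le f(\hat x)-\phi(\hat u)\le\frac{4\|A\|}{N+1}\sqrt{\frac{D_1D_2}{\sigma_1\sigma_2}}+\frac{4MD_1}{\sigma_1(N+1)^2}. \tag{4.2}$$

*In particular, the gap is at most $\epsilon>0$ whenever*

$$N+1\ge4\|A\|\sqrt{\frac{D_1D_2}{\sigma_1\sigma_2}}\cdot\frac1\epsilon+2\sqrt{\frac{MD_1}{\sigma_1\epsilon}}. \tag{4.3}$$

**Proof:**
The gap is non-negative because $f(\hat x)\ge\Phi(\hat x,\hat u)\ge\phi(\hat u)$.

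The weights in (4.1) are $\alpha_i/S_N$. By Lemma 2, inequality (2.4) and concavity of $K(x,\cdot)$, for all $x\in Q_1$ and $u\in Q_2$ we have

$$K(\hat x,u)\le\frac{\Psi_N(x)}{S_N}\le\frac{LD_1}{\sigma_1S_N}+\sum_{i=0}^N\frac{\alpha_i}{S_N}K(x,u_i)\le\frac{LD_1}{\sigma_1S_N}+K(x,\hat u).$$

Maximize over $u$ and minimize over $x$. Since $\Phi-\mu D_2\le K\le\Phi$ and $4S_N\ge(N+1)^2$, we obtain

$$f(\hat x)-\phi(\hat u)\le\mu D_2+\frac{4\|A\|^2D_1}{\mu\sigma_1\sigma_2(N+1)^2}+\frac{4MD_1}{\sigma_1(N+1)^2}.$$

Substituting the value of $\mu$ gives (4.2).

Finally, write the bound (4.2) as $(a+b/n)/n$ with $n=N+1$. Condition (4.3) reads $n\ge a/\epsilon+\sqrt{b/\epsilon}$. It implies $b/n\le\sqrt{b\epsilon}$, and hence $a+b/n\le a+\sqrt{b\epsilon}\le n\epsilon$. $\square$

The January 2003 text of [11] prints the last term of (4.3) without the factor 2. This is a misprint: Section 5.3 shows that the factor is necessary.

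## 5 Discussion

### 5.1 Comparison with earlier proofs

The table shows what takes the place of each step of the established route.

| Step | Earlier proofs | This proof |
|---|---|---|
| Differentiability of $f_\mu$ | Danskin's theorem or conjugate duality | Not used in the estimates; a by-product of Lemma 1 |
| Lipschitz continuity of $\nabla f_\mu$ | Two optimality conditions and strong monotonicity [11], or conjugate duality | Not needed |
| Quadratic upper bound | The descent lemma, applied after the two steps above | Lemma 1, from the problem data |
| Acceleration | Estimates of nested minima with a separate initial step [11], Bregman distances [1, 12], conjugates [6, 9], or regret bounds [13] | Lemma 2, starting from $d_1\ge0$ |
| Dual solution | The gradient formula for $f_\mu$, then Jensen's inequality | Jensen's inequality |

Compared with [11], every stage is shorter. Compared with the best later analyses, such as [12], the acceleration step rests on the same mechanism, and the saving lies in its prerequisites. The smoothness theorem and the descent lemma together are replaced by one computation about as long as the proof of the descent lemma alone. Both prox-functions enter the two lemmas only through (1.2) and $d_1\ge0$.

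No first-order optimality condition is ever written. In particular, we never differentiate $d_1$, $d_2$ or $\hat\phi$, whereas the proof of Theorem 1 in [11] is written for differentiable $d_2$ and $\hat\phi$. A non-smooth $\hat\phi$, or the entropy on the closed simplex, needs no additional argument.

### 5.2 Non-linear coupling

The bilinear form of the coupling entered the estimates only through (2.3). Suppose that $\Phi$ is any continuous function, convex and differentiable in $x$ and concave in $u$, whose gradient in $x$ satisfies (2.3) with some positive constant in place of $\|A\|$. Then Lemmas 1 and 2 and Theorem 1 hold for the scheme (3.1) with that constant, and their proofs are unchanged.

### 5.3 The constant in the complexity bound

Take $Q_1=[-1,1]$, $Q_2=[0,1]$, $d_1(x)=\frac12x^2$, $d_2(u)=\frac12u^2$ and

$$\Phi(x,u)=\tfrac12\min\{x,0\}^2-2\epsilon x-\epsilon xu.$$

Then $M=\sigma_1=\sigma_2=1$, $D_1=D_2=\frac12$ and $\|A\|=\epsilon$. The right-hand side of (4.3) equals $2+\sqrt{2/\epsilon}$.

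Let $\mu>0$ be arbitrary, and note that $L\ge1$. For $x\ge0$ we have $u(x)=0$ and $\ell_x(y)=-2\epsilon y$. By induction, all iterates lie in $[0,1]$, with $y_k\le x_k+2\epsilon$ and $z_k\le2\epsilon S_k$. Since $S_kx_k=S_{k-1}y_{k-1}+\alpha_kz_{k-1}$, we get

$$S_ky_k-S_{k-1}y_{k-1}\le2\epsilon\alpha_kS_{k-1}+2\epsilon S_k\le\epsilon(S_k^2-S_{k-1}^2)+2\epsilon S_k.$$

Summing over $k=0,\dots,N$ and dividing by $S_N$ gives

$$y_N\le\epsilon\,(S_N+2N+2)<\tfrac\epsilon4(N+6)^2.$$

Here $\hat u=0$, so the gap equals $2\epsilon(1-y_N)$. It is at most $\epsilon$ only if $y_N\ge\frac12$, which forces $N>\sqrt{2/\epsilon}-6$. Letting $\epsilon\to0$ shows that the factor 2 in (4.3) cannot be replaced by any smaller constant.
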